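# A Sharp Complexity Threshold for Matching Strong Partitioning in Nonconvex QCQPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong partitioning, introduced by Kannan, Nagarajan, and Deka, places $d$ points in the domain of each of the $n$ partitioned variables of a nonconvex quadratically-constrained quadratic program (QCQP) so as to maximize the piecewise McCormick lower bound. We determine by what factor an efficient method must increase the number of points, in the worst case, to match this bound. A reweighting algorithm with $nd$ points per variable matches every partition with $d$ points of $b$ bits per variable. It solves the relaxation $\mathrm{poly}(n,d,b)$ times and runs in polynomial time for fixed $n$. Our main result is that the factor $n$ is optimal unless $\mathsf{P}=\mathsf{NP}$. For every fixed $n\ge2$ and $\varepsilon\in(0,1)$ and every sufficiently large $d$, it is NP-hard to improve on the trivial bound with $(n-\varepsilon)d$ points per variable, even when $d$ points close the optimality gap. This reduction uses exponentially large coefficients. When $n$ grows, we show with polynomially bounded data that it is $\Sigma_2^p$-hard to tell whether one point per variable closes the gap or $n^{1-\varepsilon}$ points per variable give only the trivial bound. These instances form families in which only right-hand sides vary. Unless the polynomial hierarchy collapses, no polynomial-size learned policy matches strong partitioning throughout these families with $n^{1-\varepsilon}$ times as many points, even if it may call a mixed-integer linear programming solver.

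**Key words:** Nonconvex QCQP; Piecewise McCormick Relaxations; Strong Partitioning; Hardness of Approximation; Machine Learning.

## 1. Introduction

Partitioning algorithms bound a nonconvex QCQP by splitting variable domains into intervals and solving a mixed-integer relaxation over the resulting grid (Nagarajan et al. 2019). The bound depends heavily on where the domains are split. Kannan et al. (2025) formulate the best choice of $d$ points per variable as a max-min problem, which they call *strong partitioning*. In their experiments, two well-placed points per variable close the optimality gap on between 39% and 100% of the instances in each test family.

Finding these points is expensive. Their local method solves a mixed-integer linear program (MILP) at each step and takes hours on the larger instances. They therefore train a machine learning (ML) model to imitate it on *homogeneous* families, whose members differ only in some parameter values. As future work they propose faster algorithms for the max-min problem, better ML approximations, and a version with a total budget of points.

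We ask how far these improvements can go. Since an inexact method can compensate by using more points, we measure the factor by which it must enlarge the partition to reach the strong partitioning bound.

**Main results.** Let $n$ be the number of partitioned variables. The number of variables that occur only linearly is unrestricted.

1. *A factor of $n$ suffices* (Theorem 1). With $nd$ points per variable and $\mathrm{poly}(n,d,b)$ solves of the relaxation, one can match every partition that has $d$ points of $b$ bits per variable. For fixed $n$ this takes polynomial time.

2. *No smaller factor suffices unless $\mathsf P=\mathsf{NP}$* (Theorem 2 and Corollary 1). Fix $n\ge2$, $\varepsilon\in(0,1)$, and a sufficiently large $d$. On instances where $d$ points per variable close the gap, it is NP-hard to obtain any nontrivial bound with $(n-\varepsilon)d$ points per variable. On these instances the global minimizer is known and the relaxation can be solved in polynomial time. The difficulty therefore lies in choosing the points.

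3. *Learning and MILP solvers cannot reduce the factor to $n^{1-\varepsilon}$ unless the polynomial hierarchy collapses* (Theorem 3 and Corollary 2). This holds for growing $n$, for $d=1$, and for polynomial-size policies that must succeed throughout a homogeneous family. It also applies to a total budget of points.

The first result adapts a standard technique. The two lower bounds are the main contribution. They are worst-case statements and are consistent with the speedups that have been observed on random instances. Theorem 2 uses exponentially large coefficients, whereas Theorem 3 uses polynomially bounded integers.

Section 2 discusses earlier work, and Section 3 defines the relaxations. Section 4 gives the algorithm, and Section 5 proves that its factor is optimal. Section 6 treats learned policies. Section 7 lists open questions. Three auxiliary proofs appear in the supplement.

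**Notation.** We write $[n]=\{1,\dots,n\}$ and $\operatorname{conv}$ for the convex hull. A *box* is a product of closed intervals, called its *sides*. For a polynomial $q$, the sum of the absolute values of its coefficients is $\|q\|_1$.

## 2. Related work

### 2.1. Choosing partitioning and branching points

Kannan et al. (2025) compute generalized gradients of the relaxation bound and obtain a stationarity guarantee under a semismoothness assumption. Meng et al. (2026) learn sparse partitions and bound their loss relative to the best member of a sampled pool. For spatial branch-and-bound, Speakman and Lee (2018) optimize a single branching point by volume, and Dey et al. (2025) search for one by bisection. To our knowledge, no hardness result or worst-case approximation guarantee for strong partitioning has been published.

Negative results are known for neighboring problems. Anderson et al. (2021) prove that an optimal partitioning problem for relaxations of ReLU networks is NP-hard. Gläser and Pfetsch (2024) show that the size of the smallest branch-and-bound tree of a binary program is hard to approximate. Cheng and Basu (2026) show that small deviations from strong branching can enlarge a tree exponentially. These results concern discrete choices and do not give a threshold for the number of partitioning points.

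### 2.2. Hitting sets and hardness of approximation

A partition reaches a target bound exactly when it cuts every box whose bound is below the target. For an explicit list of boxes in dimension $n$, Gaur et al. (2002) approximate the fewest cutting hyperplanes within a factor $n$. Ben-David et al. (2012) study the associated integrality gaps. Our boxes are given implicitly, as in Chandrasekaran et al. (2011), and our algorithm uses the reweighting method of Littlestone (1988), Clarkson (1993), and Brönnimann and Goodrich (1995).

Section 5 draws on several known ideas. Pardalos and Vavasis (1991) encode a combinatorial problem through a single concave square. The sawtooth description of a parabola is due to Yarotsky (2017), and Beach et al. (2024) use its linear epigraph relaxation. Our covering argument combines the moving knife of Dubins and Spanier (1961) with repeated halving, as in the same-type lemma of Bárány and Valtr (1998).

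Section 6 follows Umans (1999) and Ta-Shma et al. (2007) in using explicit expanding graphs to obtain polynomial inapproximability at the second level of the polynomial hierarchy.

## 3. Piecewise McCormick bounds for QCQPs

Consider a feasible QCQP in the lifted form

$$
v^*:=\min\{c^{\mathsf T}(x,W,y):\ (x,W,y)\in\mathcal F,\ \ W_{ij}=x_ix_j\ \ \forall (i,j)\in\mathcal T\}. \tag{QCQP}
$$

Here $\mathcal F$ is a polytope given by rational inequalities, and $\mathcal T$ indexes the bilinear terms and squares. The variables $x\in[0,1]^n$ occur in these terms and are partitioned. The variables $y$ occur only linearly.

Let $q$ be a quadratic polynomial in $X_1,\dots,X_n$ whose quadratic terms are indexed by $\mathcal T$. Given $(x,W)$, let $E[q]$ be the number obtained by substituting $x_i$ for $X_i$ and $W_{ij}$ for $X_iX_j$. It is linear in $q$ and affine in $(x,W)$.

For a box $C=\prod_i[l_i,u_i]$, the McCormick set $\mathcal M(C)$ consists of all $(x,W)$ with $x\in C$ and

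$$
E[gh]\ge0\qquad\forall (i,j)\in\mathcal T,\quad g\in\{X_i-l_i,\ u_i-X_i\},\quad h\in\{X_j-l_j,\ u_j-X_j\}.
$$

For a square, these inequalities are the secant and the tangents at the two endpoints. Let $\mathcal H(C)\subseteq\mathcal M(C)$ be the set of first and second moments of probability distributions on $C$. This is the convex hull of the lifted points of $C$.

A *partition* is a tuple $P=(P_1,\dots,P_n)$ of finite subsets of $(0,1)$. It divides $[0,1]^n$ into closed boxes, called *cells*. Define

$$
\underline v(C):=\min\{c^{\mathsf T}(x,W,y):(x,W,y)\in\mathcal F,\ (x,W)\in\mathcal M(C)\},\qquad
\underline v(P):=\min_{C\text{ a cell of }P}\underline v(C), \tag{PMR}
$$

with $\min\emptyset=+\infty$. A cell attaining the second minimum is *active*. We always have $\underline v(P)\le v^*$. Problem (PMR) is the MILP called PMR-OA by Kannan et al. (2025), with tangents at the partitioning points. Strong partitioning is the problem

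$$
v_d:=\sup\{\underline v(P):\ |P_i|\le d\ \ \forall i\in[n]\}. \tag{SP}
$$

Let $v_{d,b}$ be the value of (SP) when all points must lie in $G_b:=\{j2^{-b}:0<j<2^b,\ j\in\mathbb Z\}$. Since $\mathcal F$ is compact, $\underline v$ is lower semicontinuous in the positions of the points. Hence $v_{d,b}\to v_d$ as $b\to\infty$.

We use one elementary property of McCormick sets throughout.

**Lemma 1.** *Let $C=\prod_i[l_i,u_i]$ with $l_i<u_i$, let $(x,W)\in\mathcal M(C)$, and let $(i,j)\in\mathcal T$. If $g$ is affine in $X_i$ and $h$ is affine in $X_j$, then $E[gh]$ is a convex combination of the numbers $g(s)h(t)$ with $s\in\{l_i,u_i\}$ and $t\in\{l_j,u_j\}$.*

In particular, $E[gh]\ge0$ whenever $g$ and $h$ are nonnegative on $C$. It follows that

$$
C\subseteq C'\quad\Longrightarrow\quad\underline v(C)\ge\underline v(C'). \tag{1}
$$

## 4. Matching strong partitioning with $nd$ points

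Algorithm 1 maintains a probability distribution on the domain of each variable and partitions at its quantiles. It then moves probability into the active cell. Each partition is built afresh, so the relaxations do not grow from one iteration to the next.

> **Algorithm 1: Quantile partitioning policy**
>
> **Input:** a QCQP and integers $d,b\ge1$ and $L\ge nd$.
>
> **Initialization:** set $\rho=(L+1)/(nd)$ and $N=\lceil 2ndb\,(1-1/\rho)^{-2}\rceil$. Let $\mu_1,\dots,\mu_n$ be uniform on $G_b$.
>
> **Repeat $N$ times:**
> 1. Let $P_i$ consist of the points $\min\{g\in G_b:\mu_i([0,g])\ge j/(L+1)\}$, $j\in[L]$.
> 2. Solve (PMR) to obtain $\underline v(P)$ and an active cell $\prod_i[l_i,u_i]$.
> 3. For each $i$, multiply $\mu_i$ by $\rho$ on the open interval $(l_i,u_i)$ and renormalize.
>
> **Output:** the partition with the largest bound found.

**Theorem 1.** *Algorithm 1 returns a partition $P$ with at most $L$ points per variable and $\underline v(P)\ge v_{d,b}$. It solves (PMR) $2ndb(nd+1)^2$ times if $L=nd$, and $8ndb$ times if $L=2nd-1$. For fixed $n$, both versions run in time polynomial in $d$, $b$, and the size of the QCQP.*

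*Proof.* Let $P^*$ attain $v_{d,b}$. By (1), we may assume that each $P_i^*$ is nonempty. List its points as $p_{i1},\dots,p_{id}$, with repetitions if necessary, and set

$$
\Phi=\sum_{i=1}^n\sum_{j=1}^d\ln\mu_i(p_{ij}).
$$

Initially $\Phi>-ndb$, and always $\Phi\le0$.

Consider an iteration with $\underline v(P)<\underline v(P^*)$. By (1), the active cell is not contained in a cell of $P^*$. Hence some $p_{ij}$ lies in $(l_i,u_i)$. By Step 1, each interval $(l_i,u_i)$ has probability at most $1/(L+1)$, so each normalizing constant is at most $1+(\rho-1)/(L+1)$. Thus $\Phi$ increases by at least

$$
\ln\rho-nd\,\frac{\rho-1}{L+1}=\ln\rho-\Big(1-\frac1\rho\Big)\ge\frac12\Big(1-\frac1\rho\Big)^2.
$$

This cannot happen in all $N$ iterations.

Each $\mu_i$ is piecewise constant on $G_b$, with at most $2N+1$ pieces and with values of polynomial bit length. Steps 1 and 3 therefore take polynomial time. Step 2 amounts to at most $(L+1)^n$ linear programs. ∎

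For $n=1$, Theorem 1 solves (SP) on the grid exactly.

**Remark 1.** The method also handles a total budget of $B$ points from $G_b$. Keep one distribution on $[n]\times G_b$, ordered lexicographically, and cut at its $nB$ quantiles. Set $\rho=1+1/(nB)$. The open sides of the active cell then have total probability at most $1/(\rho B)$. The same potential argument shows that $nB$ points match the best $B$ points after polynomially many solves.

## 5. Hardness of matching strong partitioning with fewer points

We reduce from satisfiability. Fix $n\ge2$ and $\varepsilon\in(0,1)$, and let $\mathcal T$ contain all products and squares. Let $\varphi$ be a CNF formula with $m$ variables, and put $\gamma=4^{-m-2}$.

The idea is to regard $[0,1]$ as a line of truth assignments and to cover it by $n$ intervals, one from the partition of each variable. Such a cover exists whenever each variable has at most $n-1$ points. If all variables have a point at the same location $a$, then two intervals of the cover must meet at $a$. We write linear constraints that ask for a cover but forbid meeting at a satisfying assignment. One well-placed point per variable then excludes all covers, whereas $n-1$ points cannot do so when $\varphi$ is unsatisfiable.

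### 5.1. Encoding a formula in a polygon

The first lemma gives a polygon that contains a parabola unless $\varphi$ is satisfiable.

**Lemma 2.** *One can construct in polynomial time a bounded linear extended formulation of a polygon $\Pi\subset\mathbb R^2$ with the following properties.*

*(a) If $\varphi$ is unsatisfiable, then $(t,t^2)\in\Pi$ for all $t\in[0,1]$.*

*(b) If $\varphi$ is satisfiable, then there is an integer multiple $a\in[\gamma,1-\gamma]$ of $\gamma$ such that $s-2at+a^2\ge\gamma$ for all $(t,s)\in\Pi$.*

### 5.2. Linear constraints for a chain of intervals

Set

$$
\kappa=4^{-n}\gamma\le\frac{\gamma}{4n^2},\qquad R=n^2,\qquad\eta=\kappa^{2R+1},\qquad\lambda_r=\kappa^{2r}\quad(r\in[R]).
$$

The *zones* $Z_r=(\kappa\lambda_r,\lambda_r/\kappa)$ are disjoint subintervals of $(\eta,1)$.

We work in coordinates $\xi_1,\dots,\xi_n$, where $\xi_i$ is an increasing affine function of $X_i$ to be chosen in Section 5.3. Given a permutation $\pi$ of $[n]$, write

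$$
\zeta_j=\xi_{\pi(j)}\quad(j\in[n]),\qquad\zeta_{n+1}=1,\qquad S=1+\zeta_2+\dots+\zeta_n.
$$

Let $\mathcal G(\pi,r)$ consist of the points of the McCormick set of the box $\{\xi\in[\eta,1]^n\}$ that satisfy

$$
E[\zeta_1]=\lambda_rE[S], \tag{2}
$$

$$
E[\zeta_1\zeta_j]\ge\lambda_r\big(E[S\zeta_{j+1}]-\gamma/2\big),\qquad j\in[n], \tag{3}
$$

$$
(E[\zeta_j],E[\zeta_j^2])\in\Pi,\qquad j=2,\dots,n. \tag{4}
$$

This set is a polytope, and $1\le E[S]\le n$ on it. The next lemma describes its behavior in the two cases.

**Lemma 3.** *(a) Suppose $\varphi$ is unsatisfiable. Let $[l_j,u_j]\subseteq[\eta,1]$, $j\in[n]$, satisfy*

$$
l_1=\kappa\lambda_r,\qquad u_1\ge\lambda_r/\kappa,\qquad l_{j+1}\le u_j\ \ (j<n),\qquad u_n=1. \tag{5}
$$

*Then $\mathcal G(\pi,r)$ contains the moments of a distribution on the box $\{l_j\le\zeta_j\le u_j\ \forall j\}$.*

*(b) Suppose $\varphi$ is satisfiable, and take $a$ from Lemma 2. Let $C$ be a full-dimensional box each of whose sides, in the coordinates $\xi$, lies in $[0,a]$ or in $[a,\infty)$. There is a quadratic polynomial $q(\xi)$ with $\|q\|_1\le1/\eta$ and no positive coefficient on a square such that*

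$$
E[q]\ge0\ \text{ on }\mathcal M(C),\qquad E[q]\le-\gamma/2\ \text{ on }\mathcal G(\pi,r).
$$

*Proof.* Write $\lambda=\lambda_r$.

(a) Put probability $1-w$ on the corner $l$ and probability $w$ on the corner $u$. The quantity $E[\zeta_1]-\lambda E[S]$ is negative at $w=0$. At $w=n\kappa$ it is at least $n\kappa u_1-\lambda n\ge0$. Thus (2) holds for some $w\le n\kappa$.

For this $w$ we have $wu_1\ge E[\zeta_1]-l_1=\lambda(E[S]-\kappa)$. Therefore

$$
E[\zeta_1\zeta_j]\ge wu_1u_j\ge\lambda\big(u_jE[S]-\kappa\big).
$$

The polynomial $S(\zeta_{j+1}-u_j)$ is nonpositive at $l$ by (5), and it is at most $n$ at $u$. Hence $E[S\zeta_{j+1}]\le u_jE[S]+n^2\kappa$. Since $(n^2+1)\kappa\le\gamma/2$, inequality (3) follows. Condition (4) follows from Lemma 2(a) and the convexity of $\Pi$.

(b) Call $j$ *low* if the side of $C$ for $\zeta_j$ lies in $[0,a]$, and *high* otherwise. At least one of the following cases applies.

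*Case 1: the index $1$ is high.* Take $q=\zeta_1-a$. On $\mathcal G(\pi,r)$, equation (2) gives $E[q]\le\lambda n-\gamma\le-\gamma/2$.

*Case 2: the index $n$ is low.* Take $q=\zeta_1(a-\zeta_n)/\lambda$. By (2) and (3),

$$
E[q]\le-(1-a)E[S]+\gamma/2\le-\gamma/2.
$$

*Case 3: some $j$ is low and $j+1$ is high.* Take

$$
q=\frac{\zeta_1(a-\zeta_j)}{\lambda}+\Big(1+a+\sum_{\substack{2\le i\le n\\ i\ne j+1}}\zeta_i\Big)(\zeta_{j+1}-a).
$$

The second term equals $S(\zeta_{j+1}-a)-(\zeta_{j+1}-a)^2$. By (2)–(4) and Lemma 2(b),

$$
E[q]\le\big(aE[S]-E[S\zeta_{j+1}]+\gamma/2\big)+\big(E[S\zeta_{j+1}]-aE[S]\big)-\gamma=-\gamma/2.
$$

In every case, $q$ is a sum of products of two univariate affine functions, possibly constant, that are nonnegative on $C$. Lemma 1 gives $E[q]\ge0$ on $\mathcal M(C)$. The only square that can occur is $-\zeta_1^2/\lambda$. Finally, $\|q\|_1\le2/\lambda+2n\le2\kappa/\eta+2n\le1/\eta$. ∎

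### 5.3. The hard instances

The order $\pi$ of a cover depends on the partition, so the relaxation must be able to select it. Extra nonconvex variables could make this selection, but they would increase $n$. We instead let the coarse position of $x$ determine it, through the following coloring.

**Lemma 4.** *Let $n\ge2$, let $\delta>0$, and let $\mathcal C$ be a finite set. For every sufficiently large $K$, there is a map $\chi:[K]^n\to\mathcal C$ that takes every value on every product $A_1\times\dots\times A_n\subseteq[K]^n$ with $|A_i|\ge\delta K$ for all $i$.*

Set

$$
D=\lceil2n/\varepsilon\rceil,\qquad\delta=\frac{\varepsilon}{nD^22^{R+n}},\qquad K=\Big\lfloor\frac d{D+2}\Big\rfloor.
$$

Let $\mathcal C$ be the set of triples $(\pi,r,\sigma)$, where $\pi$ is a permutation of $[n]$, $r\in[R]$, and $\sigma\in[D]^n$. Choose $d_0=d_0(n,\varepsilon)$ so that, for all $d\ge d_0$, Lemma 4 applies and $K\ge nD/\varepsilon$. Fix $d\ge d_0$ and a coloring $\chi$. None of these choices depends on $\varphi$.

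Next define the following powers of two:

$$
\Delta=2^{-K},\qquad\Lambda=\eta^{-D},\qquad\nu=\frac{\kappa}{\Lambda^2},\qquad\omega=\frac{\nu\Delta^2}{16\Lambda^3}.
$$

The domain of $x_i$ contains $K$ *windows* $[k\Delta,\ k\Delta+\omega^i]$, $k\in[K]$. They are at distance at least $\Delta/2$ from each other and from $0$. The interior of window $k$ contains the $D$ *blocks*

$$
k\Delta+\omega^i\,[\eta^{s+1},\eta^{s}],\qquad s\in[D],
$$

whose interiors are disjoint. The windows of different variables have very different widths. This will prevent convex combinations across windows from weakening the bound.

For $\mathbf k\in[K]^n$ with $\chi(\mathbf k)=(\pi,r,\sigma)$, the *local coordinates* of $\mathbf k$ are

$$
\xi_i=\frac{X_i-k_i\Delta}{\omega^i\eta^{\sigma_i}},\qquad i\in[n].
$$

They map block $\sigma_i$ of window $k_i$ onto $[\eta,1]$. Let $B_{\mathbf k}$ be the product of these blocks. Let $\mathcal G_{\mathbf k}\subseteq\mathcal M(B_{\mathbf k})$ be the polytope $\mathcal G(\pi,r)$ in these coordinates. Our instance is

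$$
\min\ y_0\quad\text{s.t.}\quad(x,W,y_0)\in\operatorname{conv}\Big(\{(0,0,1)\}\cup\bigcup_{\mathbf k\in[K]^n}\mathcal G_{\mathbf k}\times\{0\}\Big),\qquad W=xx^{\mathsf T}. \tag{6}
$$

We write the convex hull in the standard way (Balas 1998). For systems $A_kz\le b_k$ that include bounds on all variables, the convex hull of the union of their solution sets is

$$
\Big\{\sum_kz_k:\ A_kz_k\le w_kb_k,\ \ w\ge0,\ \ \sum_kw_k=1\Big\}. \tag{7}
$$

This adds only linear variables. Since $n$, $D$, and $K$ are constants, (6) has polynomial size and its coefficients have $O(m)$ bits. Its objective lies in $[0,1]$ on $\mathcal F$, so $0$ is the trivial lower bound. The origin is feasible with value $1$.

### 5.4. Bounds for the hard instances

We first treat satisfiable formulas.

**Lemma 5.** *If $\varphi$ is satisfiable, then (6) has $v_{d,b}=v^*=1$, where $2^{-b}=\omega^n\eta^D\gamma$.*

*Proof.* Take $a$ from Lemma 2. Let $P_i^*$ consist of the endpoints of the windows of $x_i$ and the points $k\Delta+\omega^i\eta^sa$ for $k\in[K]$ and $s\in[D]$. These are $K(D+2)\le d$ points of $G_b$.

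For each cell $C$ of $P^*$, we construct a quadratic polynomial $Q$ such that

$$
E[Q]\ge0\text{ on }\mathcal M(C),\qquad E[Q]<0\text{ on every }\mathcal G_{\mathbf k},\qquad Q\le0\text{ at }X=0. \tag{8}
$$

A convex combination in (6) that lies in $\mathcal M(C)$ must then put zero weight on every $\mathcal G_{\mathbf k}$. Hence $y_0=1$, which gives $1=\underline v(P^*)\le v^*\le1$.

*Case 1: some side $[l_i,u_i]$ of $C$ is not contained in a window.* Then every block of $x_i$ lies strictly to one side of $[l_i,u_i]$. By Lemma 1, $Q=(X_i-l_i)(u_i-X_i)$ satisfies (8).

*Case 2: side $i$ of $C$ lies in window $k_i$ for every $i$.* Use the local coordinates of $\mathbf k=(k_1,\dots,k_n)$ for the rest of the proof. Each side $[l_i,u_i]$ lies in $[0,\Lambda]$ and does not contain $a$ in its interior. Take $q$ from Lemma 3(b), and set

$$
Q=q+\nu\sum_{i=1}^n(\xi_i-l_i)(u_i-\xi_i).
$$

Then $E[Q]\ge0$ on $\mathcal M(C)$. On $\mathcal G_{\mathbf k}$, Lemmas 1 and 3 give

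$$
E[Q]\le-\gamma/2+\nu n\Lambda^2=-\gamma/2+n\kappa<0.
$$

Moreover, every square in $Q$ has coefficient at most $-\nu$, and $\|Q\|_1\le1/\eta+\nu n(1+\Lambda)^2\le2\Lambda$.

Now let $\mathbf k'\ne\mathbf k$, and let $h$ be the largest index with $k'_h\ne k_h$. On $B_{\mathbf k'}$, the coordinate $\xi_h$ has constant sign, and

$$
\frac\Delta2\,\omega^{-h}\le|\xi_h|\le\Lambda\omega^{-h},\qquad|\xi_i|\le\Lambda\omega^{1-h}\quad(i\ne h). \tag{9}
$$

For $i<h$, the last inequality follows from $|\xi_i|\le\Lambda\omega^{-i}$. For $i>h$, the two windows coincide, so $|\xi_i|\le\Lambda$.

Apply Lemma 1 to $B_{\mathbf k'}$. On $\mathcal G_{\mathbf k'}$ we obtain $E[\xi_h^2]\ge\Delta^2\omega^{-2h}/4$. For every other monomial of degree at most two, the absolute value of $E$ is at most $\Lambda^2\omega^{1-2h}$. Therefore

$$
E[Q]\le\omega^{-2h}\Big(-\frac{\nu\Delta^2}4+2\Lambda^3\omega\Big)=-\omega^{-2h}\,\frac{\nu\Delta^2}8<0.
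$$

The point $X=0$ satisfies (9) with $h=n$, so the same estimate shows that $Q$ is negative there. This proves (8). ∎

For unsatisfiable formulas, the next lemma allows arbitrary real partitioning points.

**Lemma 6.** *If $\varphi$ is unsatisfiable, then (6) has $\underline v(P)=0$ for every partition $P$ with at most $(n-\varepsilon)d$ points per variable.*

*Proof.* We find a chain of intervals that lies in one cell and is admitted by some $\mathcal G_{\mathbf k}$.

*Step 1: light blocks.* Call a block of $x_i$ *light* if its interior contains at most $n-1$ points of $P_i$. The choices of $D$ and $K$ give

$$
|P_i|\le(n-\varepsilon)(D+2)(K+1)\le(nD-2\varepsilon)(K+1)\le(nD-\varepsilon)K.
$$

A window without a light block contains at least $nD$ points. Thus at least $\varepsilon K/(nD)$ windows of $x_i$ have a light block.

In each such window, choose one light block and rescale it to $[\eta,1]$. Record its index in $[D]$ and the set of zones that contain a point of $P_i$. There are at most $D2^R$ possible records. Hence there is a set $A_i$ of at least $2^n\delta K$ windows with a common record. Let $\sigma_i$ be its block index.

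The $n$ common records together name at most $n(n-1)<R$ zones. Fix a zone $Z_r$ that none of them names.

For $k\in A_i$, put $p_{i,0}(k)=\kappa\lambda_r$. Let $p_{i,1}(k)\le\dots\le p_{i,n}(k)$ be the rescaled points of the chosen block that lie in $(\kappa\lambda_r,1)$, followed by copies of $1$. Then $p_{i,1}(k)\ge\lambda_r/\kappa$ and $p_{i,n}(k)=1$. No interval $[p_{i,j-1}(k),p_{i,j}(k)]$ has a partitioning point in its interior.

*Step 2: a common order.* For $j=1,\dots,n$, do the following. For each variable $i$ not yet selected, let $t_i$ be a median of $p_{i,j}$ over the current set $A_i$. Select as $\pi(j)$ a variable with the largest median. In $A_{\pi(j)}$, keep the windows with $p_{\pi(j),j}\ge t_{\pi(j)}$. For every other unselected $i$, keep the windows in $A_i$ with $p_{i,j}\le t_i$.

Each step keeps at least half of each set, so the final sets have $|A_i|\ge\delta K$. By construction,

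$$
p_{\pi(j+1),j}(k')\le p_{\pi(j),j}(k)\qquad\forall k\in A_{\pi(j)},\ k'\in A_{\pi(j+1)},\ j<n. \tag{10}
$$

*Step 3: the cell.* By Lemma 4, some $\mathbf k\in A_1\times\dots\times A_n$ has $\chi(\mathbf k)=(\pi,r,\sigma)$. Set

$$
l_j=p_{\pi(j),j-1}(k_{\pi(j)}),\qquad u_j=p_{\pi(j),j}(k_{\pi(j)}).
$$

By Step 1 and (10), these intervals satisfy (5). The box that they define in the local coordinates of $\mathbf k$ lies in a cell $C$ of $P$. Lemma 3(a) gives a point of $\mathcal G_{\mathbf k}\cap\mathcal H(C)$. This point is feasible for the relaxation on $C$ with $y_0=0$. ∎

Lemmas 5 and 6 prove the main theorem.

**Theorem 2.** *For every $n\ge2$ and $\varepsilon\in(0,1)$, there is $d_0$ such that the following holds for every fixed $d\ge d_0$. Given $b$ in unary and a QCQP with $n$ partitioned variables whose objective lies in $[0,1]$ on $\mathcal F$, it is NP-hard to distinguish between these cases:*

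1. *$v_{d,b}=v^*=1$, and the minimum is attained at $x=0$.*
2. *$\underline v(P)=0$ for every partition with at most $(n-\varepsilon)d$ points per variable.*

Say that an algorithm *matches strong partitioning with factor $\alpha$* if, given a QCQP and $d,b$ in unary, it returns a partition with at most $\alpha d$ points per variable and bound at least $v_{d,b}$.

**Corollary 1.** *Fix $n\ge2$. Strong partitioning can be matched in polynomial time with factor $n$. Unless $\mathsf P=\mathsf{NP}$, it cannot be matched in polynomial time with any constant factor $\alpha<n$.*

*Proof.* Theorem 1 gives the first claim. For the second, apply Theorem 2 with $\varepsilon\le n-\alpha$. Run the supposed algorithm and evaluate its output by solving one linear program per cell. The bound is positive exactly in the first case. ∎

The same argument rules out any polynomial-time method that merely obtains a positive bound with $(n-\varepsilon)d$ points per variable in the first case. For $n=2$, the only nonlinear terms are $x_1^2$, $x_1x_2$, and $x_2^2$.

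## 6. Limits of ML approximations for homogeneous QCQPs

Theorem 2 does not exclude a method that finds a good partition by solving some other MILP. Its instances also need a large $d$ and high precision. We now remove these restrictions, at the cost of letting $n$ grow and weakening the factor to $n^{1-\varepsilon}$.

We reduce from the following $\Sigma_2^p$-complete problem (Stockmeyer 1976). Given a 3-DNF formula $\psi$, decide whether

$$
\exists\alpha\in\{0,1\}^m\ \ \forall\beta\in\{0,1\}^m:\quad\psi(\alpha,\beta)=1. \tag{11}
$$

We encode $\psi$ by the binary vector $\theta$ that records which of the $O(m^3)$ possible terms occur. We also need explicit expanders.

**Lemma 7** (Guruswami et al. 2009, a special case of Theorem 1.3). *For $2\le H\le2^m$, there is a polynomial-time computable map $\Gamma:\{0,1\}^m\times[J]\to[M]$, with $J=O(m^2\log^2H)$ and $M=O(J^2H^2)$, such that $|\Gamma(U\times[J])|\ge J|U|/2$ whenever $|U|\le H$.*

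By enlarging $M$, we may take it to be a power of two.

### 6.1. A homogeneous family

Fix $\varepsilon\in(0,1)$, and set $e=\lceil8/\varepsilon\rceil$ and $L=m^e$. Adding dummy variables to $\psi$, we assume that $m$ is large. Apply Lemma 7 with $H=4L+1$. Strings shorter than $m$ are padded with zeros before $\Gamma$ is applied. To each *symbol* $s\in[M]$ associate the interval $I_s=((s-1)/M,\,s/M)$ and its midpoint $z_s$.

The partitioned variables are of two kinds.

- **Probes.** For each $(h,j)\in[m]\times[J]$, there is a group of $16L$ probes.
- **Bits.** Each bit $x_i$ is subject to $W_{ii}\ge x_i$. Each probe has $1+\log_2M$ bits that encode an integer *label*. A probe whose label is not in $[M]$ is *idle*. A further $4Lm$ bits encode a table of $4L$ strings in $\{0,1\}^m$.

Consider the following test on the bits and $\theta$. Let $U_0$ contain only the empty string. For $h\in[m]$, form the one-bit extensions of the strings in $U_{h-1}$. Discard an extension $u$ if, for some $j$, a probe in group $(h,j)$ has label $\Gamma(u,j)$. Let $U_h$ be the set of remaining extensions, and reject at once if $|U_h|>4L$. At the end, accept exactly when every $\alpha\in U_m$ has a table entry $\beta$ with $\psi(\alpha,\beta)=0$.

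The test runs in polynomial time, so it is computed by a polynomial-size circuit of AND and NOT gates. Let the circuit also output, for each probe $i$ and symbol $s$, the indicator $y_{is}$ that probe $i$ has label $s$. Represent each gate by a linear variable in $[0,1]$, using $y=1-y'$ for NOT and $y'+y''-1\le y\le\min\{y',y''\}$ for AND. These constraints force the correct values whenever the inputs are binary. The inputs for $\theta$ are linear variables fixed by equations with right-hand side $\theta$.

Finally, bound all $W_{ii}$ to $[0,1]$, and impose for every probe $i$ and symbol $s$

$$
|x_i-z_s|\le1-y_{is},\qquad W_{ii}\ge\Big(z_s^2+\frac1{4M^2}\Big)y_{is}. \tag{12}
$$

The objective is to minimize $1-y_{\mathrm{acc}}$, where $y_{\mathrm{acc}}$ is the acceptance gate. Call this problem $\mathrm{QCQP}_m(\theta)$.

### 6.2. Hardness for the family

**Theorem 3.** *Fix $\varepsilon\in(0,1)$. The problems $\mathrm{QCQP}_m(\theta)$ can be constructed in polynomial time. Their only nonlinear terms are squares, their data can be scaled to integers of magnitude polynomial in $n$, and $\theta$ occurs only in right-hand sides. Each has $v^*=1$, attained at $x=0$. Given $m$ and $\theta$, it is $\Sigma_2^p$-hard to distinguish between these cases:*

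1. *A partition with one point of $O(\log n)$ bits per variable has $\underline v(P)=1$.*
2. *Every partition with at most $n^{2-\varepsilon}$ points in total has $\underline v(P)=0$.*

*The second case covers all partitions with at most $n^{1-\varepsilon}$ points per variable.*

*Proof.* For large $m$,

$$
n=16LmJ(2+\log_2M)+4Lm=O(Lm^3\log^3m)\le m^{e+4}.
$$

Since $\varepsilon(e+4)\ge8$, we get $n^{2-\varepsilon}\le L^2$. Also $M=O(n^2)$, and multiplying (12) by $4M^2$ makes the data integral.

In a feasible solution of the QCQP, the bits are binary. By (12) and $W_{ii}=x_i^2$, every probe is idle. No string is then discarded, and the test rejects because $2^m>4L$. The point $x=0$ is feasible, so $v^*=1$.

*Suppose that (11) holds with witness $\alpha$.* Let $\alpha^h$ be the prefix of $\alpha$ of length $h$. Partition every bit at $1/2$. Partition every probe in group $(h,j)$ at $z_s$, where $s=\Gamma(\alpha^h,j)$.

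Consider a solution of (PMR). For a bit, the secant inequality is either $W_{ii}\le x_i/2$ or $W_{ii}\le(3x_i-1)/2$. Together with $W_{ii}\ge x_i$, it forces $x_i\in\{0,1\}$. Hence all gates are correct.

If a probe in group $(h,j)$ had label $s=\Gamma(\alpha^h,j)$, then $x_i=z_s$ would be an endpoint of its side. The secant would give $W_{ii}\le z_s^2$, contrary to (12). Thus no prefix of $\alpha$ is discarded. The test rejects, either because some $U_h$ is too large or because $\alpha\in U_m$. Hence $\underline v(P)=1$.

*Suppose that (11) fails.* Let $P$ have at most $16L^2$ points in total. Call a symbol $s$ *crowded* in a group if at least $8L$ probes of that group have a partitioning point in $I_s$. Each group has at most $2L$ crowded symbols. Call a string $u\in\{0,1\}^h$ *crowded* if $\Gamma(u,j)$ is crowded in group $(h,j)$ for every $j$.

There are at most $4L$ crowded strings of each length. Otherwise, $4L+1$ of them would have at most $2LJ$ images under $\Gamma$, contrary to Lemma 7.

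We choose labels by induction on $h$ so that $|U_h|\le4L$. The set $U_{h-1}$ has at most $8L$ extensions. For each extension $u$ that is not crowded, choose $j$ such that $s=\Gamma(u,j)$ is not crowded in group $(h,j)$. More than $8L$ probes of this group have no point in $I_s$, so one of them is still unused. Give it label $s$, which discards $u$. All strings in $U_h$ are then crowded, which completes the induction.

Leave the other probes idle. For each $\alpha\in U_m$, enter in the table a string $\beta$ with $\psi(\alpha,\beta)=0$. The test now accepts.

Define a distribution as follows. The bits take their chosen values, and idle probes equal $0$. A probe with label $s$ is uniform on the two endpoints of $I_s$, so it has mean $z_s$ and second moment $z_s^2+1/(4M^2)$. This distribution is supported in one cell of $P$, and its moments satisfy all constraints. Hence $\underline v(P)=0$. ∎

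With $d$ and $b$ in unary, deciding whether $v_{d,b}$ reaches a given rational value is in $\Sigma_2^p$: guess the partition and check one linear program for every cell. By Theorem 3, this decision problem is $\Sigma_2^p$-complete, even for $d=1$.

We now turn to learning. A *polynomial-size policy* is a sequence of circuits of size $\mathrm{poly}(m)$, possibly with NP-oracle gates, that map $\theta$ to a partition for $\mathrm{QCQP}_m(\theta)$. We place no limit on the data or time used to find these circuits. The definition includes tree ensembles and neural networks of polynomial size and precision. Their features may include the global minimizer and the solutions of polynomially many MILPs.

**Corollary 2.** *Unless the polynomial hierarchy collapses to its third level, no polynomial-size policy returns a partition with at most $n^{2-\varepsilon}$ points in total and a positive bound for every $\theta$ in the first case of Theorem 3.*

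*Proof.* One further oracle call decides whether the returned partition has a positive bound. Such a policy would therefore give $\Sigma_2^p\subseteq\mathsf P^{\mathsf{NP}}/\mathrm{poly}$. By the theorem of Karp and Lipton (1980), relativized to a satisfiability oracle, this inclusion implies $\mathsf{PH}=\Sigma_3^p$. ∎

By Theorem 1, a polynomial-size policy with $n$ points per variable closes the gap for all these $\theta$, and it needs no training. The exponent in Corollary 2 is therefore optimal.

**Remark 2.** The solutions of value zero in Lemma 6 and Theorem 3 are moments of distributions on a single cell. Theorems 2 and 3 thus remain true if $\mathcal M(C)$ is replaced by any set between $\mathcal H(C)$ and $\mathcal M(C)$. Additional tangents, the inequalities $W_{ii}\ge x_i^2$, and semidefinite constraints do not affect them.

## 7. Future work

The constant $d_0$ in Theorem 2 is very large. We have not determined the best factor when $n$ is fixed and $d$ is small, such as $d=2$. For fixed $n$ and $d$, a grid of polynomial size can be searched exhaustively, so the high precision in that theorem is unavoidable. It remains open whether the factor $n$ is optimal for fixed $n$, growing $d$, and polynomially bounded data.

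Our reductions use general linear constraints on the lifted variables. Box-constrained problems and pooling problems may admit smaller factors, as may relaxations combined with bound tightening. Finally, we have not tested Algorithm 1 numerically. It needs only the bound and an active cell from each solve, so it would be useful to compare it with the bundle method as a source of training data.

## Supplement: omitted proofs

### S.1. Proof of Lemma 1

Let $e_0=(u_i-X_i)/(u_i-l_i)$ and $e_1=1-e_0$, so that $g=g(l_i)e_0+g(u_i)e_1$. Expand $h$ in the same way with functions $e_0',e_1'$ of $X_j$. The four numbers $E[e_se'_t]$ are nonnegative by the definition of $\mathcal M(C)$, and they sum to $E[1]=1$. Expanding $E[gh]$ proves the claim. ∎

### S.2. Proof of Lemma 2

Index the variables of $\varphi$ by $0,\dots,m-1$, and assume that $\varphi$ has at least one clause. Let $f(t)=\min\{2t,2-2t\}$. For $t\in[0,1]$,

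$$
t^2=t-f(t)/2+f(t)^2/4. \tag{13}
$$

Consider variables $t_k\in[0,1]$ and $s_k\in[-1,1]$, for $0\le k\le m+1$, subject to $s_{m+1}\ge t_{m+1}-1/4$ and

$$
t_{k+1}\le2t_k,\qquad t_{k+1}\le2-2t_k,\qquad s_k=t_k-\frac{t_{k+1}}2+\frac{s_{k+1}}4\qquad(0\le k\le m). \tag{14}
$$

For a clause $\ell$, add $t_k\le1/2$ if variable $k$ occurs in it positively, and $t_k\ge1/2$ if it occurs negatively. Let $\Pi_\ell$ be the projection of this system onto $(t,s)=(t_0,s_0)$. Define $\Pi=\operatorname{conv}\bigcup_\ell\Pi_\ell$. Formula (7) gives an extended formulation of polynomial size.

(a) Given $t\in[0,1]$, let $t_k$ be the $k$th iterate of $f$ at $t$, and let $s_k=t_k^2$. By (13), these values satisfy (14), and $t_{m+1}^2\ge t_{m+1}-1/4$. Declare variable $k$ true when $t_k>1/2$. This assignment violates some clause $\ell$, so $(t,t^2)\in\Pi_\ell$.

(b) We first show that every solution of the system satisfies

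$$
s_k\ge t_k^2-4^{k-m-2}\qquad(0\le k\le m+1). \tag{15}
$$

For $k=m+1$, this follows from $t_{m+1}\ge t_{m+1}^2$. Suppose that it holds for $k+1$. The function $w\mapsto-w/2+w^2/4$ is decreasing on $[0,1]$, and $t_{k+1}\le f(t_k)\le1$. Equations (13) and (14) then give (15) for $k$.

Fix a satisfying assignment. Set $a_{m+1}=1$ and $a_m=1/2$. For $k=m-1,\dots,0$, set $a_k=1-a_{k+1}/2$ if variable $k$ is true, and $a_k=a_{k+1}/2$ otherwise. Then $a_{k+1}=f(a_k)$. For $k<m$, the number $a_k$ is an odd multiple of $2^{k-m-1}$ in $(0,1)$, and it exceeds $1/2$ exactly when variable $k$ is true. In particular,

$$
|a_k-1/2|\ge2^{k-m-1}\qquad(k<m).
$$

Put $a=a_0$. This is an integer multiple of $\gamma$ in $[\gamma,1-\gamma]$.

Define $e_k=s_k-2a_kt_k+a_k^2$. Substituting (14) gives

$$
e_k-\frac{e_{k+1}}4=
\begin{cases}
(1-2a_k)\,(t_k-t_{k+1}/2),&a_k\le1/2,\\
(2a_k-1)\,(1-t_k-t_{k+1}/2),&a_k\ge1/2.
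\end{cases}
$$

Both expressions are nonnegative, so $e_0\ge4^{-k}e_k$ for every $k$.

Now take a point of $\Pi_\ell$. The clause $\ell$ contains a true literal, say on variable $k$. The corresponding clause constraint places $1/2$ between $t_k$ and $a_k$, so $|t_k-a_k|\ge2^{k-m-1}$. By (15),

$$
e_k\ge(t_k-a_k)^2-4^{k-m-2}\ge4^{k-m-2}.
$$

Hence $s-2at+a^2=e_0\ge4^{-m-2}=\gamma$. This inequality is linear in $(t,s)$ and holds on every $\Pi_\ell$, so it holds on $\Pi$. ∎

### S.3. Proof of Lemma 4

Color the elements of $[K]^n$ independently and uniformly. A given color is absent from a given admissible product with probability at most $\exp(-(\delta K)^n/|\mathcal C|)$. There are at most $2^{nK}$ products. The probability that the coloring fails is therefore at most

$$
|\mathcal C|\,2^{nK}\exp\big(-(\delta K)^n/|\mathcal C|\big).
$$

Since $n\ge2$, this is less than $1$ for all sufficiently large $K$. ∎
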